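# Step Size Robustness and Last-Iterate Rate of Full-Matrix RMSProp and Adam on Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic full-matrix Adam, including full-matrix RMSProp, on monotone Lipschitz operators that have a zero. The ridge added to the preconditioner is a positive nondecreasing function $\varphi(r)$ of its size $r$, with $\varphi(r)/r$ nonincreasing. We prove that the residuals stay bounded on all such problems, for all step size rules bounded above and away from zero, if and only if $\beta_1<\beta_2$, $\varphi(r)\to\infty$ and $\varphi(r)/r\to0$. For any fixed $\beta_1<\beta_2$, a constant step size and the usual constant ridge, both tuned to the horizon $T$, give a last-iterate residual of order $1/\sqrt T$, independently of the dimension. This is the rate of the extragradient method.

## I. Introduction

RMSProp [2] and Adam [3] divide the gradient, or its average, by the square root of a running second moment. Their full-matrix versions [4], [5] keep the whole second moment matrix, and methods such as Shampoo [6] approximate this construction. Adaptive methods are also used for min-max problems, where no objective decreases along the iterates.

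For minimization, stability under large step sizes is increasingly well understood. Dimitrieski, Honecker, Scherer and Ebenbauer [1] treat the step size as an input and prove that diagonal RMSProp is input-to-state stable on smooth strongly convex functions. They suggest extending this to Adam and finding conditions on more general denominators under which stability persists. Boundedness results for quadratic objectives appear in [7], [8].

Convex-concave problems, and more generally monotone operators, are harder. Gradient descent-ascent fails on $\min_y\max_z yz$ for every predetermined nonnegative step size schedule [9]. The extragradient and optimistic gradient methods repair this by extrapolation. Their last-iterate residual is $O(1/\sqrt T)$ [11], [12], which is tight for extragradient [10], and anchoring improves it to $O(1/T)$ [13]. The adaptive methods in [14], [15] also contain an extrapolation step.

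The closest work on Adam without extrapolation is [16]. It shows that the equilibrium of a bilinear game is locally unstable for diagonal Adam, and it argues from a differential equation model that small $\beta_1$ and large $\beta_2$ favor small gradients. The underlying lag between Adam's two averages was identified in [17], [18]. These works give no global guarantee for monotone problems.

We show that matrix preconditioning turns this lag into a global stabilizing mechanism. The contributions are as follows, for monotone Lipschitz operators with a zero. First, for $\beta_1<\beta_2$ we bound the residual under time-varying step sizes, provided the ridge lies between the change of the operator in one step and its size. Second, for constant step sizes we bound the settling time, which gives the extragradient rate after tuning. Third, we determine exactly which momentum parameters and ridges tolerate all step size rules bounded above and away from zero. The constant ridge is not among them, in contrast to the result of [1] for minimization. The positive results need no strong monotonicity, genericity or bounded domain, and their constants do not depend on the dimension.

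*Notation:* The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and $\preceq$ is the semidefinite order. We write $\hat v:=v/\|v\|$ and $\Delta a_t:=a_{t+1}-a_t$. The matrix $J\in\mathbb R^{2\times2}$ is the counterclockwise rotation by $\pi/2$.

## II. Problem Statement

We seek a zero of $F:\mathbb R^d\to\mathbb R^d$. The main example is $F=(\nabla_yf,-\nabla_zf)$ for a smooth convex-concave function $f(y,z)$. With $g_t:=F(x_t)$ and $r_t:=(\operatorname{tr}S_t)^{1/2}$, full-matrix Adam without bias correction reads

$$
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t,\\
S_{t+1}&=\beta_2S_t+(1-\beta_2)g_tg_t^\top,\\
x_{t+1}&=x_t-\eta_tu_t,\qquad u_t:=\big(\varphi(r_{t+1})I+S_{t+1}^{1/2}\big)^{-1}m_{t+1}.
\end{aligned}\tag{1}
$$

Here $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, and $u_t:=0$ if $r_{t+1}=0$. RMSProp is the case $\beta_1=0$. The initial state is any triple with

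$$
m_0m_0^\top\preceq U^2S_0,\qquad U^2:=\max\Big\{1,\frac{1-\beta_1}{1-\beta_2}\Big\},\tag{2}
$$

for example one with $m_0=0$ and $S_0=0$.

**Assumption 1.** The operator $F$ is $L$-Lipschitz, has a zero $x^*$, and is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

**Assumption 2.** The ridge $\varphi:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\varphi(r)/r$ is nonincreasing.

Assumption 2 covers the usual constant ridge and a ridge proportional to the size of the preconditioner, similar to the one in [6]. It implies

$$
|\log\varphi(r)-\log\varphi(r')|\le|\log r-\log r'|.\tag{3}
$$

We call (1) *step size robust* if $\sup_t\|g_t\|<\infty$ for every $d$, every $F$ satisfying Assumption 1, every initial state satisfying (2), and every rule with $0<\inf_t\eta_t\le\sup_t\eta_t<\infty$.

## III. Main Results

We write $G_t:=\|g_t\|$ and $\Gamma_t:=\max\{G_t,r_t\}$. Our Lyapunov function candidate depends on the residual:

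$$
V(g):=\int_0^{\|g\|}\frac{r}{r+\varphi(r)}\,dr,\qquad \nabla V(g)=\frac{g}{\|g\|+\varphi(\|g\|)}.\tag{4}
$$

For a constant ridge, $V(g)=h(\|g\|^2)$ with the function $h$ of [1].

**Theorem 1.** *For $0\le\beta_1<\beta_2<1$ and $\omega\ge1$ there is a constant $K=K(\beta_1,\beta_2,\omega)\ge1$ with the following property. Let Assumptions 1 and 2 hold, let $0<\eta\le\eta_t\le\omega\eta$ for all $t$, and let $\bar G>0$ satisfy*

$$
K\eta L\le\varphi(\bar G)\le\bar G/K.\tag{5}
$$

*Then $\Gamma_t\le2(\Gamma_0+\bar G)$ for all $t$, and there is a finite $t_*$ such that*

$$
\Gamma_t\le2\bar G\qquad\text{for all }t\ge t_*.
$$

*If $\|x-x^*\|\le R$ whenever $\|F(x)\|\le2(\Gamma_0+\bar G)$, one can take $t_*\le K(1+R/\eta)^2\big(1+\Gamma_0/(\eta L)\big)$.*

For three ridges, condition (5) reads as follows.

| Ridge $\varphi(r)$ | Restriction | Admissible $\bar G$ |
|---|---|---|
| $\varepsilon$ | $\eta\le\varepsilon/(KL)$ | $K\varepsilon$ |
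| $\varepsilon r$ | $\varepsilon\le1/K$ | $K\eta L/\varepsilon$ |
| $\sqrt{\varepsilon r}$ | none | $K^2\max\{\varepsilon,\eta^2L^2/\varepsilon\}$ |

If $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, Theorem 1 bounds the whole state and gives a uniform settling time. This is a form of input-to-state practical stability [20]. For constant step sizes, the settling time is controlled by the initial state alone.

**Theorem 2.** *For $\omega=1$, the constant $K$ in Theorem 1 can be chosen such that*

$$
t_*\le K(1+R/\eta)^2\qquad\text{whenever }R\ge\|x_0-x^*\|+r_0/L.
$$

*In particular, let $R>0$ be such a bound, $T\ge4K$ and $\eta=2R\sqrt{K/T}$. With either $\varphi\equiv K\eta L$ or $\varphi(r)=r/K$,*

$$
\|F(x_t)\|\le4K^{5/2}\,\frac{LR}{\sqrt T}\qquad\text{for all }t\ge T.
$$

The second choice of ridge does not require knowledge of $L$.

**Theorem 3.** *Under Assumption 2, algorithm (1) is step size robust if and only if*

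$$
\beta_1<\beta_2,\qquad\lim_{r\to\infty}\varphi(r)=\infty,\qquad\lim_{r\to\infty}\varphi(r)/r=0.
$$

*If one of these conditions fails, the iterates are unbounded for some linear monotone operator in dimension at most three, some admissible step size rule, and some initial state with $m_0=g_0$ and $S_0=g_0g_0^\top$.*

We need two lemmas. The first holds for arbitrary paths. It says that a monotone Lipschitz operator is nearly affine along a nearly straight path, unless its monotonicity inequality has slack there. The proof evaluates $F$ at points the algorithm never visits, a device also used in [12].

**Lemma 1.** *Let $F$ be monotone and $1$-Lipschitz. For $a\le t<b$, let $x_{t+1}=x_t-\eta_tu_t$ with arbitrary $u_t$ and $\eta_t\ge1$. Put $v_t:=\Delta g_t/\eta_t$ and $\mu_t:=-\langle u_t,\Delta g_t\rangle\ge0$. Then*

$$
\sum_{a<t<b}\|v_t-v_{t-1}\|^2\le32\sum_{a\le t<b}\mu_t+2\sum_{a<t<b}\|u_t-u_{t-1}\|^2.
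$$

*Proof.* Denote the three sums by $\mathsf W$, $\mathsf M$ and $\mathsf A$. Set $w_t:=v_t-v_{t-1}$ for $a<t<b$, and $w_a=w_b=0$. With $\theta:=1/16$, let $\xi_t:=F(x_t+\theta w_t)-g_t$, so that $\|\xi_t\|\le\theta\|w_t\|$. Monotonicity between consecutive points $x_t+\theta w_t$ gives

$$
0\le\sum_{a\le t<b}\frac1{\eta_t}\big\langle\eta_tv_t+\Delta\xi_t,\,-\eta_tu_t+\theta\Delta w_t\big\rangle.
$$

Summation by parts produces no boundary terms and yields

$$
\sum\langle v_t,\Delta w_t\rangle=-\mathsf W,\qquad-\sum\langle\Delta\xi_t,u_t\rangle=\sum_{a<t<b}\langle\xi_t,u_t-u_{t-1}\rangle\le\theta\sqrt{\mathsf W\mathsf A}.
$$

Also $\sum\|\Delta\xi_t\|\|\Delta w_t\|\le4\theta\mathsf W$. Hence $\theta\mathsf W\le\mathsf M+\theta\sqrt{\mathsf W\mathsf A}+4\theta^2\mathsf W$. The claim follows from $\sqrt{\mathsf W\mathsf A}\le\mathsf W/4+\mathsf A$. ∎

The second lemma describes the preconditioner when the second moment is close to rank one.

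**Lemma 2.** *Let $S=nn^\top+\Sigma$, where $n=Ne$, $N>0$, $\|e\|=1$, $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le\zeta^2$. Let $\epsilon>0$, $z\in\mathbb R^d$ and $\Pi:=I-ee^\top$.*

*i) With $\alpha:=\frac N{N+\epsilon}\big(1-\frac{\langle e,z\rangle}\epsilon\big)$,*

$$
\Big\|(\epsilon I+S^{1/2})^{-1}(n+z)-\alpha e-\frac z\epsilon\Big\|\le\frac{\zeta^2}{N\epsilon}+\frac{\zeta\|z\|}{\epsilon^2}.
$$

*ii) Let $N\to\infty$ while $e,\Sigma,z$ converge and $\epsilon$ converges to a positive number. Then, in terms of the limits,*

$$
(\epsilon I+S^{1/2})^{-1}n\to e,\qquad(\epsilon I+S^{1/2})^{-1}z\to\big(\epsilon I+(\Pi\Sigma\Pi)^{1/2}\big)^{-1}\Pi z.
$$

*Proof.* Put $B:=S^{1/2}$ and $B_0:=Nee^\top$. From $(B+NI)(B-NI)e=\Sigma e$ we get $\|Be-Ne\|\le\zeta^2/N$. Therefore

$$
(\epsilon I+B)^{-1}n=\tfrac N{N+\epsilon}\big[e-(\epsilon I+B)^{-1}(Be-Ne)\big]
$$

is within $\zeta^2/(N\epsilon)$ of $\frac N{N+\epsilon}e$.

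Next, $B_0^2\preceq S\preceq(B_0+\zeta I)^2$. The square root is operator monotone, so $\|B-B_0\|\le\zeta$. Thus $(\epsilon I+B)^{-1}z$ is within $\zeta\|z\|/\epsilon^2$ of

$$
(\epsilon I+B_0)^{-1}z=\frac z\epsilon-\frac N{N+\epsilon}\frac{\langle e,z\rangle}\epsilon e.
$$

This proves i) and the first limit in ii). The bound on $Be-Ne$ also gives $B-B_0-\Pi B\Pi\to0$ and $(\Pi B\Pi)^2-\Pi\Sigma\Pi=-\Pi Bee^\top B\Pi\to0$. The second limit follows. ∎

To apply Lemma 2, we introduce the average $n_{t+1}:=\beta_2n_t+(1-\beta_2)g_t$ and set

$$
\Sigma_t:=S_t-n_tn_t^\top,\qquad z_t:=m_{t+1}-n_{t+1},\qquad\zeta_t^2:=\|m_t-g_t\|^2+\|n_t-g_t\|^2+\operatorname{tr}\Sigma_t.
$$

We always choose $n_0$ such that $\Sigma_0\succeq0$. Direct computation gives

$$
\begin{aligned}
m_{t+1}-g_{t+1}&=\beta_1(m_t-g_t)-\Delta g_t,\\
n_{t+1}-g_{t+1}&=\beta_2(n_t-g_t)-\Delta g_t,\\
\Sigma_{t+1}&=\beta_2\Sigma_t+\beta_2(1-\beta_2)(n_t-g_t)(n_t-g_t)^\top,\\
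z_t&=\beta_1(m_t-g_t)-\beta_2(n_t-g_t).
\end{aligned}\tag{6}
$$

With $\rho:=\max\{\beta_1,\sqrt{\beta_2}\}$ and $C=C(\beta_1,\beta_2)$, iterating (6) yields

$$
\zeta_t\le C\rho^t\zeta_0+C\sum_{k<t}\rho^{t-k}\|\Delta g_k\|.\tag{7}
$$

From (6) and $r_t^2=\|n_t\|^2+\operatorname{tr}\Sigma_t$ we also get

$$
\|n_{t+1}-g_t\|\le\zeta_t,\quad\operatorname{tr}\Sigma_{t+1}\le\zeta_t^2,\quad\max\{\|z_t\|,|r_t-G_t|,|r_{t+1}-G_t|\}\le2\zeta_t.\tag{8}
$$

### Proof of Theorem 1

The proof has three parts. We first expand the update, then derive a dissipation inequality for $V$, and finally show that the residual falls below $\bar G$.

We may assume $x^*=0$ and $\eta=L=1$. Indeed, it suffices to translate, replace $F$ by $F(\eta\,\cdot)/(\eta L)$ and $\varphi$ by $\varphi(\eta L\,\cdot)/(\eta L)$, and rescale the state. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\beta_1,\beta_2,\omega$. They do not depend on $K$, which is chosen last and sufficiently large. We set $n_0:=0$ and

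$$
a_i:=\frac{\beta_i}{1-\beta_i},\qquad\tau:=a_2-a_1>0.
$$

**Part 1: Expansion of the update.**

**Step 1.1.** Condition (2) propagates in time, because

$$
m_{t+1}m_{t+1}^\top\preceq\beta_1m_tm_t^\top+(1-\beta_1)g_tg_t^\top\preceq U^2S_{t+1}.
$$

Hence $\|u_t\|\le U$ and $\|\Delta g_t\|\le\omega U$. By (7) there is $t_0\le C\log(2+\Gamma_0)$ such that

$$
\delta_t:=\zeta_t+\|\Delta g_t\|\le C\qquad\text{for }t\ge t_0.
$$

Since $r_{t+1}\le\max\{r_t,G_t\}$, we also have

$$
\Gamma_t\le\Gamma_0+Ct_0\le2\Gamma_0+C\qquad\text{for }t\le t_0.\tag{9}
$$

**Step 1.2.** Call $t$ *active* if $t\ge t_0$ and $G_t\ge\bar G$. Write $\varphi_t:=\varphi(G_t)$. At active times, (5) and Assumption 2 give

$$
K\le\varphi_t\le G_t/K.\tag{10}
$$

By (3) and (8), both $\varphi(r_{t+1})$ and $\varphi_{t+1}$ equal $\varphi_t(1+O(\delta_t/G_t))$. Lemma 2 i), with $e_t:=\hat n_{t+1}$, therefore yields

$$
u_t=\alpha_te_t+\frac{z_t}{\varphi_t}+O\Big(\frac{\delta_t^2}{\varphi_t^2}\Big),\qquad\alpha_t=1+O(1/K).\tag{11}
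$$

The vector $n_{t+1}/(\|n_{t+1}\|+\varphi(r_{t+1}))$ equals $\nabla V(g_t)+O(\delta_t/G_t)$, and so does $\nabla V$ on the segment from $g_t$ to $g_{t+1}$. Using (10) and the formula for $\alpha_t$, we obtain

$$
u_t=\nabla V(g_t)+\gamma_te_t+\frac{z_t}{\varphi_t}+O\Big(\frac{\delta_t}{K\varphi_t}\Big),\qquad|\gamma_t|\le\frac{C\delta_t}{\varphi_t}.\tag{12}
$$

**Part 2: Dissipation.** Let all times $a\le t<b$ be active. Unlabeled sums run over these times. We use $v_t,\mu_t,\mathsf M,\mathsf W$ from Lemma 1 and put $\mathsf Z:=\sum\delta_t^2/\varphi_t$.

**Step 2.1.** By (11), $|\langle e_t,\Delta g_t\rangle|\le2\mu_t+C\delta_t^2/\varphi_t$. Take the inner product of (12) with $\Delta g_t$ and use $|\gamma_t|\le C/K$. For large $K$ this gives

$$
V(g_{t+1})-V(g_t)\le-\frac{\mu_t}2-\frac{\langle z_t,\Delta g_t\rangle}{\varphi_t}+\frac CK\frac{\delta_t^2}{\varphi_t}.\tag{13}
$$

The middle term has no fixed sign, since $z_t$ contains only past increments. We compare $z_t$ with the present increment.

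**Step 2.2.** Set $\eta_k:=1$ for $k<0$ and $\ell_t^{(i)}:=\sum_{k\ge1}\beta_i^{k-1}\eta_{t-k}$. Define

$$
p_t^{(1)}:=m_t-g_t+\ell_t^{(1)}v_t,\qquad p_t^{(2)}:=n_t-g_t+\ell_t^{(2)}v_t.
$$

By (6), $p_{t+1}^{(i)}=\beta_ip_t^{(i)}+\ell_{t+1}^{(i)}\Delta v_t$. Since $\|p_a^{(i)}\|\le C$, it follows that $\sum\|p_t^{(i)}\|^2\le C(1+\mathsf W)$. Moreover,

$$
z_t=\ell_tv_t+\beta_1p_t^{(1)}-\beta_2p_t^{(2)},\qquad\ell_t:=\sum_{k\ge1}(\beta_2^k-\beta_1^k)\eta_{t-k}\ge\tau.
$$

Young's inequality and $\varphi_t\ge K$ now give

$$
\sum\frac{\langle z_t,\Delta g_t\rangle}{\varphi_t}\ge\frac\tau2\sum\frac{\|v_t\|^2}{\varphi_t}-\frac CK(1+\mathsf W).\tag{14}
$$

**Step 2.3.** By (6) and convexity, both $\|m_t-g_t\|^2$ and $\|n_t-g_t\|^2$ satisfy a recursion $X_{t+1}\le\beta_2X_t+C\|v_t\|^2$. Also $\operatorname{tr}\Sigma_{t+1}\le\beta_2\operatorname{tr}\Sigma_t+\|n_t-g_t\|^2$. For large $K$ we have $\beta_2\varphi_t/\varphi_{t+1}\le(1+\beta_2)/2$. Dividing the three recursions by $\varphi_{t+1}$ and summing yields

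$$
\mathsf Z\le C+C\sum\|v_t\|^2/\varphi_t.\tag{15}
$$

By (12), $\|u_t-u_{t-1}\|\le C(\delta_t/\varphi_t+\delta_{t-1}/\varphi_{t-1})$ for $a<t<b$. Lemma 1 thus gives $\mathsf W\le32\mathsf M+C\mathsf Z$. Combining this with (13)–(15), we get

$$
V(g_b)-V(g_a)\le C-\Big(\frac12-\frac CK\Big)\mathsf M-\Big(c-\frac CK\Big)\mathsf Z.
$$

For large $K$, and after decreasing $c$, we conclude that

$$
V(g_b)+c\sum_{a\le t<b}\frac{\delta_t^2}{\varphi_t}\le V(g_a)+C.\tag{16}
$$

**Part 3: Ultimate bound.**

**Step 3.1.** The integrand in (4) is at least $1/2$ on $[\bar G,\infty)$. By (16), $G_t$ therefore rises by at most $C$ during any run of active times. It also changes by at most $C$ in one step. Together with (8), this shows

$$
\Gamma_t\le\max\{G_s,\bar G\}+C\qquad\text{for }t_0\le s\le t.
$$

Since $\bar G\ge K^2$, inequality (9) gives $\Gamma_t\le2(\Gamma_0+\bar G)$ for all $t$.

Let $t_*\in[t_0,\infty]$ be the first time from $t_0$ on that is not active. Then $\Gamma_t\le2\bar G$ for $t\ge t_*$. From (9), (16) and $0\le V(g)\le\|g\|$ we obtain

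$$
\sum_{t_0\le t<t_*}\delta_t^2/\varphi_t\le C(1+\Gamma_0).\tag{17}
$$

**Step 3.2.** Monotonicity gives $\psi_t:=\langle\hat g_t,x_t\rangle\ge0$. At active times, (12) implies $\langle\hat g_t,u_t\rangle\ge1/2$, and hence

$$
\Delta\psi_t\le-\tfrac12+2\|x_{t+1}\|\delta_t/G_t.
$$

For finite $b\in(t_0,t_*]$ and $R_b:=\max_{t_0\le t\le b}\|x_t\|$, summation yields

$$
\frac{b-t_0}2\le R_b+2R_b\sum_{t_0\le t<b}\frac{\delta_t}{G_t}.\tag{18}
$$

If $R_b\le R$, then (17), $G_t^2\ge\varphi_t$ and the Cauchy–Schwarz inequality give $b\le C(1+R)^2(1+\Gamma_0)$. This proves the last claim of the theorem.

In the general case, suppose $t_*=\infty$. As $\varphi_t$ is bounded, (17) gives $\sum_t\delta_t^2<\infty$, and therefore $\sum_{t<b}\delta_t=o(\sqrt b)$. By (12) and $\langle\nabla V(g_t),x_t\rangle\ge0$,

$$
\|x_{t+1}\|^2\le\|x_t\|^2+C\delta_t\|x_t\|+C.
$$

Summing this shows that $R_b/\sqrt b$ is bounded. The right side of (18) is then $o(b)$, a contradiction. ∎

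### Proof of Theorem 2

We keep the preceding normalization, so now $\eta_t=1$ and $\Gamma_0\le R$. We may assume $t_*>t_0$. As in the analysis of the optimistic gradient method [19], we measure the distance of a shifted iterate from the solution.

Put $q_t:=a_2n_t-a_1m_t$. From $m_{t+1}-g_t=-a_1\Delta m_t$ and $n_{t+1}-g_t=-a_2\Delta n_t$ we get $\Delta q_t=z_t$. Both $q_t$ and $q_{t+1}$ equal $\tau n_{t+1}+O(\delta_t)$. Define

$$
y_t:=x_t+q_t/\varphi_t.
$$

At active times, $1/\varphi_{t+1}-1/\varphi_t=O(\delta_t/(G_t\varphi_t))$. Hence (11) gives

$$
\Delta y_t=-u_t+\frac{z_t}{\varphi_t}+\Big(\frac1{\varphi_{t+1}}-\frac1{\varphi_t}\Big)q_{t+1}=-\tilde\alpha_te_t+E_t,
$$

where $\tilde\alpha_t\in[1/2,2]$ and $\|E_t\|\le C\delta_t^2/\varphi_t^2$. By (17), $\sum_{t_0\le t<t_*}\|E_t\|\le C(1+R)$.

For $k\le t$, monotonicity and the bound on the steps give

$$
\langle g_k,x_t\rangle\ge\langle g_k,x_t-x_k\rangle\ge-C(t-k)\big(G_t+C(t-k)\big).
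$$

Since $n_{t+1}=(1-\beta_2)\sum_{k=0}^t\beta_2^{t-k}g_k$, it follows that $\langle e_t,x_t\rangle\ge-C$ at active times. By (10), and for large $K$,

$$
\langle e_t,y_t\rangle\ge\tau K/2-C\ge5.
$$

Consequently, $\|y_t-\tilde\alpha_te_t\|^2\le\|y_t\|^2-1$.

By (9), $\|y_{t_0}\|\le C(1+R)$. The bound on the errors $E_t$ extends this to $\|y_t\|\le C(1+R)$ for $t_0\le t\le t_*$. Therefore

$$
\|y_{t+1}\|^2\le\|y_t\|^2-1+C(1+R)\|E_t\|\qquad\text{for }t_0\le t<t_*.
$$

Summation gives $t_*\le C(1+R)^2$.

For the last claim, return to the original units. Both ridges satisfy (5) with $\bar G=K^2\eta L$. Since $\eta\le R$, we have $K(1+R/\eta)^2\le4KR^2/\eta^2=T$. ∎

### Proof of Theorem 3

If the three conditions hold, every sufficiently large $\bar G$ satisfies (5), and Theorem 1 applies.

For the converse, both limits exist by Assumption 2, so the following three cases are exhaustive. In each case we take $m_0=n_0=g_0$ and $S_0=g_0g_0^\top$, so that $\zeta_0=0$. The first two cases use $F(x)=Jx$, for which $G_t=\|x_t\|$, $\langle g_t,x_t\rangle=0$ and

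$$
\|x_{t+1}\|^2-\|x_t\|^2=\eta_t^2\|u_t\|^2-2\eta_t\langle x_t,u_t\rangle.\tag{19}
$$

**Case 1: $\lim\varphi(r)/r>0$.** For a large integer $\omega$, let $\eta_t=\omega$ if $\omega$ divides $t$, and $\eta_t=1$ otherwise. In this case constants may depend on $\varphi$, but not on $\omega$.

As long as all previous directions have norm at most $2$, inequality (7) gives $\zeta_t\le C\sum_{k<t}\rho^{t-k}\eta_k$. If $G_t$ is large compared with $\omega$, Lemma 2 i) gives

$$
u_t=\frac{g_t}{G_t+\varphi(r_{t+1})}+O(\zeta_t/G_t).
$$

Hence $c\le\|u_t\|\le2$, and (19) is at least $c\eta_t^2-C\eta_t\zeta_t$.

At a long step we have $\zeta_t\le C$, and the sum of $\zeta_t$ over one period is at most $C\omega$. Thus the long step increases $\|x\|^2$ by at least $c\omega^2-C\omega$, while the rest of the period removes at most $C\omega$. Choose $\omega$ large and then $\|x_0\|$ large. By induction, $\|x_t\|\ge\|x_0\|$ for all $t$ and $\|x_t\|\to\infty$.

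**Case 2: $\varphi(r)/r\to0$ and $\beta_1\ge\beta_2$.** For large $K$, use the constant step size $\varphi(1)/K$ and rescale it to one. If $\|x_0\|$ is large, (10) holds whenever $G_t\ge G_0$.

We show by induction that $1/2\le\|u_t\|\le2$ and $\langle x_t,u_t\rangle\le0$. By (19), this implies divergence. The claim holds at $t=0$, where $u_0=\nabla V(g_0)$.

Suppose it holds before time $t\ge1$. For $k\le t$ we then have $G_k\ge G_0$ and $\zeta_k\le C$, so Lemma 2 i) gives $u_k=\hat g_k+O(1/K)$. Since $J^2=-I$, it follows that $\Delta g_{t-k}=\hat x_t+O(k/K)$ for $1\le k\le t$. By (6),

$$
\langle\hat x_t,n_{t+1}\rangle=-\sum_{k=1}^t\beta_2^k+O(1/K),\qquad\langle\hat x_t,z_t\rangle=\sum_{k=1}^t(\beta_2^k-\beta_1^k)+O(1/K).
$$

The first quantity is at most $-\beta_2/2$. The second is at most $-(\beta_1-\beta_2)/2$ if $\beta_1>\beta_2$, whereas $z_t=0$ if $\beta_1=\beta_2$.

In the notation of Lemma 2 i), the two error terms are $O(1/(KN))$ and $O(\|z_t\|/(K\epsilon))$. For large $K$ they are dominated by the nonpositive terms $\alpha\langle\hat x_t,n_{t+1}\rangle/N$ and $\langle\hat x_t,z_t\rangle/\epsilon$, respectively. Hence $\langle x_t,u_t\rangle\le0$.

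**Case 3: $\varphi(r)\to\varepsilon<\infty$ and $\beta_1<\beta_2$.** Let $F(x)=Ax$ with $A:=\operatorname{diag}(\sigma J,1)$ and a small $\sigma>0$. Let $f_1,f_2,f_3$ be the standard basis. Let $H$ be the norm of the projection of $g$ onto $\operatorname{span}(f_1,f_2)$, and put $D:=\langle g,f_3\rangle-\sigma H$. We construct one block of step sizes that increases both $H$ and $D$, and another that decreases $D$ at almost no cost in $H$.

**Step 1: A limit system.** The algorithm commutes with rotations about $f_3$. At the start of a block we may therefore assume $g=Hf_1+(\sigma H+D)f_3$. Put

$$
e:=(f_1+\sigma f_3)/\sqrt{1+\sigma^2},\qquad\Pi:=I-ee^\top.
$$

Consider a block of fixed length whose step sizes converge to nonnegative limits. At its start, let $H\to\infty$ and $\zeta\to0$ with $D$ bounded. By Lemma 2 ii) and induction over the block, the quantities in (6) converge to the solution of (6) with zero initial values and

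$$
\Delta g_t=-\eta_tAu_t,\qquad u_t=e+\big(\varepsilon I+(\Pi\Sigma_{t+1}\Pi)^{1/2}\big)^{-1}\Pi z_t.
$$

The increments of $(H,D)$ converge to

$$
\eta_t\big(\sigma\langle u_t,f_2\rangle,\ -\langle u_t,f_3\rangle-\sigma^2\langle u_t,f_2\rangle\big).\tag{20}
$$

**Step 2: Two blocks for the limit system.** Define

$$
\chi(y):=\frac{(\beta_2-\beta_1)\,y}{\varepsilon+\sqrt{\beta_2(1-\beta_2)}\,\|y\|},\qquad\chi_\infty:=\frac{\beta_2-\beta_1}{\sqrt{\beta_2(1-\beta_2)}}.
$$

Along every ray, $\|\chi\|$ takes all values in $(0,\chi_\infty)$. The block $\mathcal B_+$ has four stages.

(a) The first direction is $e$. After a step of size $s$, the next direction is $e+\chi(-s\Pi Ae)$. Since $\Pi Ae=\sigma(f_2+f_3)+O(\sigma^2)$, for small $\sigma$ we can choose $s$ such that this direction is $u':=e-\frac12\Pi Ae$. Then

$$
w:=\Pi Au'=\sigma\big(f_2+\tfrac12f_3\big)+O(\sigma^2).
$$

Let $\nu=(f_2-2f_3)/\sqrt5+O(\sigma)$ be a unit vector orthogonal to $e$ and $w$. It satisfies $\langle\nu,Ae\rangle<0$.

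(b) Take one step of size $\beta_2^{-3k/4}$, followed by $k$ steps of size zero. By (6), afterwards $m-g$ and $n-g$ are of order $\beta_2^{k/4}$. Moreover, as $k\to\infty$,

$$
\Pi\Sigma\Pi=\lambda_kw_kw_k^\top+o(1),
$$

where the remainder is positive semidefinite, $w_k\to\hat w$, and $\lambda_k$ grows like $\beta_2^{-k/2}$.

(c) Take a step of a size $s'$ that does not depend on $k$. Its direction tends to $e$ as $k\to\infty$. Apply Lemma 2 ii) to $\Pi\Sigma\Pi$, with $w_k$ as the dominant direction. It shows that the next direction tends to $e+\chi(-s'\nu\nu^\top Ae)$. Choose $s'$ such that this limit is $e+\frac12\chi_\infty\nu$. For small $\sigma$ and then large $k$, both entries of (20) are positive for the resulting direction.

(d) Take a step in this direction, long enough to outweigh stages (a)–(c).

Thus $\mathcal B_+$ changes $(H,D)$ by some $(P,Q)$ with $P,Q>0$. The block $\mathcal B_-$ is a single step in direction $e$. By (20), its size can be chosen such that it changes $(H,D)$ by $(0,-Q)$. Both blocks increase

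$$
\Lambda:=H-PD/(2Q)
$$

by $P/2$.

**Step 3: The algorithm itself.** Replace the zero step sizes by $\eta>0$. By Step 1, for any prescribed tolerance there is $\theta>0$ with the following property. If $\eta\le\theta$ and a block starts with $H\ge1/\theta$, $|D|\le2Q$ and $\zeta\le\theta$, then it realizes its limiting increments within that tolerance.

Append $k'$ steps of size $\eta$ to each block, choosing first $k'$ large and then $\eta$ small. By (7) and $\|u_t\|\le U$, this restores $\zeta\le\theta$ and changes $(H,D)$ arbitrarily little. We can therefore arrange that each extended block increases $\Lambda$ by at least $P/4$ and moves $D$ in the intended direction by at most $2Q$.

Start with $D=0$ and $H\ge1/\theta+P$. Use $\mathcal B_+$ when $D\le0$ and $\mathcal B_-$ otherwise. At the start of every block, $|D|\le2Q$ and $H\ge\Lambda-P\ge1/\theta$. Hence the construction continues indefinitely and $H\to\infty$. It defines a deterministic step size sequence with finitely many positive values. ∎

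**Remark 1.** Stability is not inherited from a nonadaptive algorithm. For $F(x)=Jx$, any update parallel to $g_t$ makes (19) nonnegative. The stabilizing term is $z_t/\varphi_t$ in (11). The matrix square root damps the direction of the mean $n_{t+1}$ and leaves the transverse part of $m_{t+1}-n_{t+1}$ comparatively large. For $\beta_1<\beta_2$, this difference extrapolates the residual.

**Remark 2.** The ultimate bound in Theorem 1 cannot in general be zero. For RMSProp with ridge $\varepsilon$, step size $\eta$ and $F(x)=Jx$, a step near the equilibrium multiplies $\|x\|$ by approximately $\sqrt{1+\eta^2/\varepsilon^2}>1$.

A decreasing step size removes the floor. Take $\beta_1<\beta_2$, the constant $K$ of Theorem 2, $\varphi(r)=r/K$ and $\bar G=K^2\eta L$. Halve $\eta$ after each step that ends with $\Gamma_t\le2\bar G$. Condition (2) is preserved, so Theorems 1 and 2 apply to every stage. Each stage is finite, and after the first one $\Gamma_t\le10\bar G$ holds with the current $\bar G$. Hence $F(x_t)\to0$ under Assumption 1. If also $\operatorname{dist}(x,F^{-1}(0))\le\kappa\|F(x)\|/L$ for all $x$ and some $\kappa\ge1$, each stage after the first takes $O(\kappa^2)$ steps, and the convergence is linear.

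## IV. Discussion and Outlook

We have characterized the step size robustness of full-matrix Adam on monotone Lipschitz problems, for the ridges in Assumption 2. Each of the three conditions in Theorem 3 has its own role:

- The inequality $\beta_1<\beta_2$ gives the implicit extrapolation the correct sign.
- A sublinear ridge makes the extrapolation stronger than the error of an explicit step.
- An unbounded ridge prevents past long steps from distorting its direction.

For constant step sizes and a tuned ridge, the same mechanism gives the last-iterate rate of the extragradient method.

The results concern exact operator evaluations and one preconditioner for all variables. They do not cover diagonal, per-player or Kronecker-factored preconditioners, and we have not made $K$ explicit. Sharp constants in (5) and stochastic evaluations are natural next questions. Lemma 1 is a quadratic constraint that holds along any path, so it may also help in the analysis of other algorithms for monotone operators.
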